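# On the convergence of the proximal algorithm with foresight

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal algorithm describes an agent who pays a quadratic cost to move and looks one step ahead. We study the agent who minimizes the sum of all her future values and moving costs, discounted by arbitrary positive nonincreasing weights $w_k$. The objective is lower semicontinuous, bounded below, continuous on its domain, and has the Łojasiewicz property. We prove that every bounded optimal plan has finite length and converges to a critical point. If the Łojasiewicz exponent $\theta$ exceeds $1/2$, the distance to the limit is $O(\tau_k^{-(1-\theta)/(2\theta-1)})$, where $\tau_k=\sum_{i\le j\le k}w_j/w_i$. This order is attained for every choice of weights, and for $w_k=k^{-\alpha}$ it doubles the exponent of the proximal algorithm. For semialgebraic functions, the length of any part of an optimal plan is at most a constant times its diameter, uniformly in the weights. Finally we let an agent with summable weights plan anew after each step. Her bounded trajectories converge if $w_{k+1}/w_k$ is nonincreasing. If instead $w_2/w_1<\inf_{k\ge2}w_{k+1}/w_k$, convergence fails for some semialgebraic function on $\mathbb R^5$.

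**Keywords** Proximal algorithm · Łojasiewicz inequality · infinite horizon · turnpike · o-minimal structures · present bias

**Mathematics Subject Classification (2020)** 90C26 · 49J52 · 91B62 · 14P10

## 1 Introduction

The proximal algorithm goes back to Martinet [19] and Rockafellar [21]. Attouch and Bolte [1] showed that convexity can be replaced in its analysis by the Łojasiewicz inequality [18, 6]. Bounded proximal sequences then have finite length, and near a point with exponent $\theta>1/2$ they converge at the rate $k^{-(1-\theta)/(2\theta-1)}$. One of their motivations was a model of decision making [3] in which $f(x)$ is the dissatisfaction of an agent in the state $x$, and the proximal term is her cost to move.

This agent is completely myopic: she weighs the cost of a move against a single period of benefit. We ask whether she converges because she is myopic. Suppose that she minimizes instead

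$$\sum_{k\ge1}w_k\Big[f(x^k)+\frac1{2\lambda_k}|x^k-x^{k-1}|^2\Big],\tag{1}$$

where the weights $w_k$ discount the future. Does she still settle down, and how fast?

The method of [1] and its abstract form [2] start from a decrease of $f$ at each step. This is now unavailable, since it may pay to climb a ridge. For geometric weights, dynamic programming shows that an optimal plan is a proximal sequence of a value function. That function need not be subanalytic, or definable in any o-minimal structure, even if $f$ is semialgebraic (Remark 4). For other weights it also depends on time. Optimality alone does not give convergence either: with more general costs, even concave discounted programs can be chaotic [5].

The closest earlier results that we know are in continuous time. With weight $e^{-\rho t}$, $\rho>0$, the analogue of (1) is the weighted energy-dissipation functional [23]. Its Euler equation $\ddot x-\rho\dot x=\nabla f(x)$ belongs to the second order equations studied for analytic $f$ by Simon [24]; see also Haraux and Jendoubi [12]. For continuous $f$ and no discount, Bardi and Kouhkouh [4] prove that optimal trajectories approach the set of minimizers. They obtain finite length under a lower bound on $f$ near that set. Huang, Kalise and Kouhkouh [13] obtain exponential convergence to the set of minimizers for exponential discounting, assuming an inequality between $f$ and the value function. We know of no finite length theorem or sharp rate for nonsmooth nonconvex functions and general weights.

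Our starting point is that an optimal plan has no shortcut: one cannot be as well off at every date while making all the steps shorter. Under the assumptions of [1], this property alone gives finite length for bounded plans (Theorem 1). Proximal sequences also have it, so the finite length theorem of [1] is a special case. We then determine the worst-case rate for every nonincreasing discount (Theorem 2 and Proposition 2). For definable functions we bound the length by a multiple of the diameter, even when both end points are prescribed (Theorem 3).

These results concern an agent who carries out her plan. As Strotz [25] observed, she will generally wish to revise it unless the weights are geometric. Theorem 4 treats the agent with summable weights who revises at each date. Convergence survives when the ratios $w_{k+1}/w_k$ are nonincreasing, and an arbitrarily small bias towards the present can destroy it.

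## 2 The proximal algorithm with foresight

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $i_B$ for the indicator function of a set $B$. Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. Its limiting subdifferential [22] is denoted by $\partial f$, and $x$ is *critical* if $0\in\partial f(x)$.

The *slope* of $f$ at $x\in\operatorname{dom}f$ is

$$|\nabla f|(x)=\limsup_{y\to x,\ y\ne x}\frac{(f(x)-f(y))_+}{|x-y|}.$$

If $q>|\nabla f|(x)$, then $x$ is a local minimizer of $f+q|\cdot-x|$. The sum rule [22, Exercise 10.10] therefore gives $|\nabla f|(x)\ge d(0,\partial f(x))$. Moreover, $|\nabla(\varphi\circ f)|(x)=\varphi'(f(x))\,|\nabla f|(x)$ whenever $\varphi$ is nondecreasing and has a positive derivative at $f(x)$.

### 2.2 Optimal and efficient plans

Fix parameters $\lambda_k\in(\lambda_-,\lambda_+)$, where $0<\lambda_-<\lambda_+<+\infty$, and weights

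$$1=w_1\ge w_2\ge\dots>0,\qquad \beta_k:=w_{k+1}/w_k .$$

As in [1], we consider the following assumptions.

$(\mathcal H_1)$ $f$ is bounded below.

$(\mathcal H_2)$ $f$ is continuous relative to $\operatorname{dom}f$.

A *plan* is a finite or infinite sequence $x=(x^0,x^1,\dots)$ in $\operatorname{dom}f$. Its indices are called *dates*. We set

$$t_k=\sum_{1\le j\le k}|x^j-x^{j-1}|,\qquad \Delta_k=\sum_{j>k}|x^j-x^{j-1}|,$$

and write $J_N(x)$ for the sum of the first $N$ terms of (1). Since (1) may diverge, we use Brock's criterion [8].

**Definition 1** An infinite plan $x$ is *optimal* if $\liminf_{N\to\infty}[J_N(x)-J_N(y)]\le0$ for every infinite plan $y$ with $y^0=x^0$.

Adding a constant to $f$ does not affect this notion. For summable weights and under $(\mathcal H_1)$, it means that $x$ minimizes (1).

**Definition 2** Let $\kappa\in(0,1)$. Let $i<j$ be dates between which the plan $x$ is not constant, where $j=\infty$ is allowed for an infinite plan. A *$\kappa$-shortcut* from $i$ to $j$ is a sequence $(y^k)$, indexed by the dates from $i$ to $j$, such that $y^i=x^i$, $y^j=x^j$ if $j<\infty$, and

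$$f(y^k)\le f(x^k),\qquad |y^k-y^{k-1}|\le\kappa\,|x^k-x^{k-1}|\qquad(i<k\le j).$$

The plan is *$\kappa$-efficient* if it has no $\kappa$-shortcut.

**Proposition 1** *Assume $(\mathcal H_1)$.*

*(i) If $\sum w_k<\infty$, or if $f$ attains its infimum, an optimal plan starts from each point of $\operatorname{dom}f$. If $f$ is coercive, all optimal plans are bounded.*

*(ii) Optimal plans are $\kappa$-efficient for every $\kappa\in(0,1)$. So are proximal sequences, that is, plans for which $x^k$ minimizes $f+\frac1{2\lambda_k}|\cdot-x^{k-1}|^2$ for all $k\ge1$.*

*(iii) An optimal plan satisfies, for $k\ge1$,*

$$\xi^k:=\frac{x^{k-1}-x^k}{\lambda_k}-\beta_k\frac{x^k-x^{k+1}}{\lambda_{k+1}}\in\partial f(x^k).\tag{2}$$

*Proof* (i) Normalize $\inf f=0$. In both cases (1) is finite for some plan starting at $x^0$. It is lower semicontinuous for coordinatewise convergence, and each coordinate is bounded on its sublevel sets. So it has a minimizer, which is an optimal plan.

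Let $f$ be coercive, let $x$ be optimal, and let $D$ be the diameter of $[f\le f(x^0)]$. Suppose that $f(x^k)>f(x^0)$, and let $i<k$ be the last earlier date with $f(x^i)\le f(x^0)$. Consider the plan that follows $x$ until date $i$, waits until date $k-1$, and then moves for good to a minimizer of $f$. It costs no more than $x$ at each date other than $k$. Optimality gives $f(x^k)\le D^2/(2\lambda_-)$, so $x$ is bounded.

(ii) Inserting a shortcut increases no term of (1) and strictly decreases one. For a proximal sequence, let $k>i$ be the first date with $x^k\ne x^{k-1}$. A shortcut would have $y^{k-1}=x^{k-1}$, and $y^k$ would contradict the minimality of $x^k$.

(iii) This is the optimality condition with respect to $x^k$ alone. □

**Remark 1** Efficiency does not involve the weights. A plan that is best for any criterion preferring lower values of $f$, and strictly preferring shorter moves, is $\kappa$-efficient. The criterion need not be additive, and the costs need not be quadratic.

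## 3 Convergence analysis

### 3.1 Łojasiewicz inequality and descent curves

The third assumption of [1] is the Łojasiewicz property.

$(\mathcal H_3)$ Each critical point $\hat x$ has a neighborhood on which, for some $C>0$ and $\theta\in[0,1)$,

$$|f(x)-f(\hat x)|^\theta\le C|x^*|\qquad\text{for all }x^*\in\partial f(x).\tag{3}$$

Here $0^0=0$, and $\theta$ is called a *Łojasiewicz exponent* of $\hat x$. Real-analytic functions have this property [18]. So do subanalytic functions with closed domain that satisfy $(\mathcal H_2)$ [6].

We use (3) mainly to construct competitors to a given plan. The tool is the following standard fact about slopes; compare [7, 10].

**Lemma 1** *Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, $a\in\operatorname{dom}g$ and $L\ge0$. Assume that $|\nabla g|(x)\ge1$ whenever $|x-a|\le L$ and $g(a)-L<g(x)\le g(a)$. Then there is a 1-Lipschitz curve $\gamma:[0,L]\to\mathbb R^n$ with $\gamma(0)=a$ and $g(\gamma(t))\le g(a)-t$.*

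*Proof* Assume $L>0$. Fix $q\in(0,1)$ and $h=L/N$. Starting from $a_0=a$, let $a_{i+1}$ minimize $g+q|\cdot-a_i|$ on the closed ball of center $a_i$ and radius $h$. If $a_{i+1}$ is on the boundary, then $g(a_{i+1})\le g(a_i)-qh$. Otherwise $|\nabla g|(a_{i+1})\le q$, which for $i<N$ forces $g(a_{i+1})\le g(a)-L$. Hence $g(a_i)\le g(a)-qih$ for $i\le N$.

The polygonal curve passing through $a_i$ at time $ih$ is 1-Lipschitz. Let $N\to\infty$ and $q\to1$, and use Ascoli's theorem and lower semicontinuity. □

Given $C$ and $\theta$, we set

$$\varphi(s)=\frac{C}{1-\theta}\,s^{1-\theta}\quad(s\ge0),\qquad\psi=\varphi^{-1}.$$

The function $\psi$ is convex and increasing, and $\psi(0)=0$.

**Lemma 2** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$. Let $x$ be a bounded infinite plan with $\inf_kf(x^k)=0$. There are $C,\eta>0$ and $\theta\in[0,1)$ with the following property. If $z_k:=\varphi(f(x^k))\le\eta$, there is a 1-Lipschitz curve $\gamma_k:[0,z_k]\to\mathbb R^n$ such that*

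$$\gamma_k(0)=x^k,\qquad f(\gamma_k(t))\le\psi(z_k-t).\tag{4}$$

*One can always choose $\theta\ge1/2$. If $f(x^k)>0$ for all $k$ and $x$ converges to a critical point, one can also choose any pair $(C,\theta)$ for which (3) holds at that point.*

*Proof* Let $K$ be the intersection of $[f=0]$ with the closure of $\{x^k:k\ge0\}$. By lower semicontinuity and $(\mathcal H_2)$, the set $K$ is nonempty and compact, and $d(x^k,K)$ is small whenever $f(x^k)$ is small.

Near a noncritical point of $K$, the subgradients are bounded away from zero, so (3) holds there with any exponent. Covering $K$ as in [1, Lemma 1], we find $C$, $\theta$ and $\varepsilon\in(0,1)$ such that

$$f(u)^\theta\le C\,d(0,\partial f(u))\quad\text{whenever } d(u,K)<\varepsilon\text{ and }0<f(u)<\varepsilon .$$

This remains true if $\theta$ is increased. On the same set, $g=\varphi(f_+)$ has slope at least 1. For $\eta$ small, Lemma 1 applies with $a=x^k$ and $L=z_k$. In the last case of the statement, $K$ consists of the limit alone. □

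### 3.2 Convergence results

**Theorem 1 (Finite length)** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$. Every bounded infinite plan that is $\kappa$-efficient for some $\kappa\in(0,1)$ satisfies*

$$\sum_{k\ge1}|x^k-x^{k-1}|<+\infty .$$

*Every bounded optimal plan converges to a critical point $x^\infty$. If (3) holds at $x^\infty$ with constants $C$ and $\theta$, then for all large $k$ we have $f(x^k)\ge f(x^\infty)$ and*

$$\Delta_k\le\frac C{1-\theta}\,\big(f(x^k)-f(x^\infty)\big)^{1-\theta}.\tag{5}$$

*Proof* If the plan is eventually constant, everything follows from (2). Assume that it is not, and normalize $\inf_kf(x^k)=0$. This infimum is not attained, since staying forever at a best point would be a shortcut.

Apply Lemma 2 and fix $k$ with $z_k\le\eta$. We claim that

$$\kappa\Delta_k\le z_k.\tag{6}$$

Otherwise the sequence $u_j=z_j+\kappa t_j$ satisfies $\liminf_ju_j>u_k$. It therefore attains its minimum over $j\ge k$ at some date $i$. For this date, $z_i\le z_k\le\eta$ and

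$$z_j\ge z_i-\kappa(t_j-t_i)\qquad\text{for all }j\ge i.$$

Define

$$y^j=\gamma_i\big(\min\{\kappa(t_j-t_i),\,z_i\}\big),\qquad j\ge i.$$

Then $y^i=x^i$ and $|y^j-y^{j-1}|\le\kappa|x^j-x^{j-1}|$. By (4), $f(y^j)\le\psi(z_j)=f(x^j)$. So $y$ is a shortcut, and this contradiction proves (6).

The plan thus has finite length and a limit $x^\infty$. Lower semicontinuity gives $x^\infty\in\operatorname{dom}f$, and $(\mathcal H_2)$ gives $f(x^k)\to f(x^\infty)=0$.

If the plan is optimal, then $\xi^k\to0$ in (2), so $x^\infty$ is critical. We may now apply Lemma 2 with the constants of $x^\infty$. Since $\eta$ does not depend on $\kappa$, letting $\kappa\to1$ in (6) gives (5). □

The weights enter the rate only through a change of clock. For a finite interval $I$ of positive integers, set

$$\tau(I)=\sum_{i,j\in I,\ i\le j}\frac{w_j}{w_i},\qquad\tau_k=\tau(\{1,\dots,k\}).$$

Note that $\tau(I)$ is at least the cardinality of $I$.

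**Theorem 2 (Rate of convergence)** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$. Let $x$ be a bounded optimal plan and let $\theta$ be a Łojasiewicz exponent of its limit.*

*(i) If $\theta=0$, the plan is eventually constant.*

*(ii) If $0<\theta\le1/2$, then $|x^k-x^\infty|=O(Q^k)$ for some $Q\in(0,1)$.*

*(iii) If $1/2<\theta<1$, then*

$$|x^k-x^\infty|=O\big(\tau_k^{-\frac{1-\theta}{2\theta-1}}\big).$$

*Proof* Assume that the plan is not eventually constant. With the previous normalization, $f(x^k)>0$ and $f(x^k)\to0$. If $\theta=0$, then (3) gives $|\xi^k|\ge1/C$ for large $k$, which is impossible. This proves (i).

Now let $\theta>0$, and choose $k_0\ge1$ such that (4) and (5) hold for all $k\ge k_0$.

*Step 1: comparison with a scalar problem.* Let

$$S_k=\sum_{j>k}w_j\Big[f(x^j)+\frac{|x^j-x^{j-1}|^2}{2\lambda_j}\Big],\qquad
U_k(z)=\inf\sum_{j>k}w_j\Big[\psi(|\zeta_j|)+\frac{(\zeta_j-\zeta_{j-1})^2}{2\lambda_j}\Big],$$

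where the infimum is over real sequences with $\zeta_k=z$. The function $U_k$ is finite, convex and nonnegative, and it vanishes exactly at $0$. It is therefore an increasing bijection of $[0,+\infty)$.

Let $k\ge k_0$. Given $\zeta$ with $\zeta_k=z_k$, continue the plan from date $k$ by $y^j=\gamma_k((z_k-|\zeta_j|)_+)$. Then $f(y^j)\le\psi(|\zeta_j|)$ and $|y^j-y^{j-1}|\le|\zeta_j-\zeta_{j-1}|$. Optimality yields $0<S_k\le U_k(z_k)$. We can thus define

$$E_k\in(0,z_k]\quad\text{by}\quad U_k(E_k)=S_k .$$

*Step 2: decrease of $E_k$.* Let $i>k_0$, $b=w_i/\lambda_i$ and $G=w_i\psi+U_i$. Since $E_i\le z_i$, we have $G(E_i)\le w_if(x^i)+S_i\le S_{i-1}$. By convexity, $G(tE_i)\le tS_{i-1}$ for $t\in[0,1]$. Taking $\zeta_i=tE_i$ in the definition of $U_{i-1}(E_{i-1})=S_{i-1}$, we obtain

$$(1-t)S_{i-1}\le\frac b2\,(E_{i-1}-tE_i)^2\qquad(0\le t\le1).$$

If $E_{i-1}\le E_i$, the choice $t=sE_{i-1}/E_i$ with $s\uparrow1$ gives $S_{i-1}\le0$, which is false. So we may take $t=E_i/E_{i-1}<1$, and we get

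$$S_{i-1}\le\frac b2\,(E_{i-1}^2-E_i^2)\,\frac{E_{i-1}+E_i}{E_{i-1}}\le b\,(E_{i-1}^2-E_i^2).$$

Dividing by $b$ and summing over $i>k$ gives

$$\sum_{k<i\le j}\lambda_i\,\frac{w_j}{w_i}\,f(x^j)\le\varphi(f(x^k))^2\qquad(k\ge k_0).\tag{7}$$

*Step 3: subadditivity of $\sqrt\tau$.* Let $I$ and $I'$ be consecutive intervals, and let $w$ be the last weight of $I$. Since the weights are nonincreasing,

$$\Big(\sum_{i\in I}\frac w{w_i}\Big)^2\le2\tau(I),\qquad\Big(\sum_{j\in I'}\frac{w_j}w\Big)^2\le2\tau(I').\tag{8}$$

Indeed, $w^2/(w_iw_j)\le w_j/w_i$ on $I$, and $w_iw_j/w^2\le w_j/w_i$ on $I'$. The product of the two sums in (8) equals $\tau(I\cup I')-\tau(I)-\tau(I')$. Hence

$$\sqrt{\tau(I\cup I')}\le\sqrt{\tau(I)}+\sqrt{\tau(I')}.$$

*Step 4: conclusion.* For integers $q\ge0$, let $m_q=2^{-q}f(x^{k_0})$, and let $k_q$ be the first date $k\ge k_0$ with $f(x^k)\le m_q$. By (5),

$$|x^k-x^\infty|\le\Delta_k\le\varphi(m_q)\qquad(k\ge k_q).\tag{9}$$

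On the possibly empty interval $I_q=\{j:k_q<j<k_{q+1}\}$, we have $f(x^j)>m_q/2$. So (7) gives

$$\tau(I_q)\le\frac{2\varphi(m_q)^2}{\lambda_-m_q}=c\,m_q^{1-2\theta},$$

with $c$ independent of $q$. If $\theta\le1/2$, the differences $k_{q+1}-k_q$ are bounded, and (ii) follows from (9). If $\theta>1/2$ and $k_q\le k<k_{q+1}$, Step 3 gives

$$\sqrt{\tau_k}\le\sqrt{\tau_{k_0}}+\sum_{l\le q}\big(1+\sqrt{\tau(I_l)}\big)\le c'\,m_q^{1/2-\theta}.$$

Thus $m_q=O(\tau_k^{-1/(2\theta-1)})$, and (iii) follows from (9). □

**Example 1** Let $\theta>1/2$ and $s=(1-\theta)/(2\theta-1)$.

(a) Geometric weights $w_k=\beta^{k-1}$, $0<\beta<1$, give $\tau_k\asymp k$. The rate is $k^{-s}$, as in [1].

(b) Weights $w_k=k^{-\alpha}$, $\alpha\ge0$, give $\tau_k\asymp k^2$. The rate is $k^{-2s}$, however large $\alpha$ is.

(c) Weights $w_k=\exp(1-k^a)$, $0<a<1$, give $\tau_k\asymp k^{2-a}$, and so all the intermediate exponents.

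These rates describe the motion of the agent. They are not complexity bounds, since computing a plan is a global problem.

For no choice of weights can estimate (iii) be improved.

**Proposition 2** *Let $f(u)=|u|^p$ on $\mathbb R$, with $p>2$, so that $\theta=1-1/p$ and $\frac{1-\theta}{2\theta-1}=\frac1{p-2}$. The optimal plan starting at $x^0>0$ satisfies $x^k\asymp\tau_k^{-1/(p-2)}$.*

*Proof* The optimal plan is the unique minimizer of (1). Replacing $x^k$ by $\min_{j\le k}(x^j)_+$ increases no term, so $x$ is nonincreasing and nonnegative. It is positive by (2) and tends to $0$ by Theorem 1. The upper bound is Theorem 2.

Set $e_j=(x^{j-1}-x^j)/\lambda_j\ge0$. Then (2) reads $e_j=f'(x^j)+\beta_je_{j+1}$, whence

$$e_j^2-e_{j+1}^2\le2e_j(e_j-e_{j+1})\le2e_jf'(x^j)\le\frac2{\lambda_-}\big(f(x^{j-1})-f(x^j)\big).$$

Summing gives $e_{l+1}\le c\,(x^l)^{p/2}$ for all $l$, with $c=\sqrt{2/\lambda_-}$. In particular $x^{l+1}/x^l\to1$.

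For large $l$, let $k$ be the last date with $z:=x^k\ge2x^l$. Then $z\le4x^l$. For $k<i\le l$,

$$w_ie_i=\sum_{j=i}^lw_jf'(x^j)+w_{l+1}e_{l+1}\le pz^{p-1}\sum_{j=i}^lw_j+c\,w_lz^{p/2}.$$

Multiply by $\lambda_i/w_i$, sum over $i$, and use (8):

$$\frac z2\le x^k-x^l\le\lambda_+\big(pz^{p-1}\tau_l+c\,z^{p/2}\sqrt{2\tau_l}\big).$$

After division by $z$, this shows that $z^{p-2}\tau_l$ is bounded away from zero. □

### 3.3 A uniform bound for definable functions

We now assume that $f$ is definable in an o-minimal structure on the real field, for instance that it is semialgebraic. We use definable choice, the monotonicity theorem and uniform finiteness in families [9].

We also use the following consequence of the quasi-convex decomposition of definable families [16]. Given a definable family of compact subsets of the unit ball, there is a constant $M$ such that two points in the same connected component of a member can be joined in that member by a curve of length at most $M$.

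The next lemma is Kurdyka's inequality [15], written with slopes as in [14]. We give the usual argument because we need uniformity in the ball.

**Lemma 3** *Let $f$ be definable. There are constants $N$ and $C_0\ge2$ such that the following holds for each closed ball $B$ of radius $R>0$, with $f_B=f+i_B$ and $L=C_0R$.*

*(i) Each set $[f_B\le r]$, $r\in\mathbb R$, has at most $N$ connected components. Two points of a component are joined in it by a curve of length at most $L$.*

*(ii) There are a continuous strictly increasing function $\phi:\mathbb R\cup\{+\infty\}\to[0,L]$ and a set $F\subset\mathbb R$ of at most $N$ points such that $|\nabla(\phi\circ f_B)|(u)\ge1$ whenever $f_B(u)\in\mathbb R\setminus F$.*

*Proof* For (i), rescale the sets to the unit ball. They form a definable family of compact sets.

For (ii), let $s(r)=\inf\{|\nabla f_B|(u):f_B(u)=r\}\in[0,+\infty]$. Given $\varepsilon>0$ and $r$ with $s(r)<\infty$, choose $u(r)$, definably in $(B,\varepsilon,r)$, such that

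$$f_B(u(r))=r,\qquad|\nabla f_B|(u(r))\le s(r)+\varepsilon .$$

Up to finitely many points, the domain of $u$ is a union of open intervals on which $u$ is $C^1$ with monotone coordinates. The number of intervals is bounded independently of $B$ and $\varepsilon$. Hence $\int|u'|\le C_1R$ for a constant $C_1$.

The definition of the slope gives $1\le(s(r)+\varepsilon)|u'(r)|$ on these intervals. Integrating and letting $\varepsilon\to0$, we get $\int_{\mathbb R}dr/s(r)\le C_1R$.

Set $\tilde s(r)=\min\{s(r),(1+r^2)/R\}$. This function is definable in $(B,r)$ and positive almost everywhere. It is therefore positive and continuous outside a finite set $F$, whose cardinality is bounded independently of $B$. The function $\phi(r)=\int_{-\infty}^r1/\tilde s$ is bounded by $(C_1+\pi)R$ and has the required property. □

**Theorem 3 (Length and diameter)** *Let $f$ be lower semicontinuous and definable. There is a constant $C_f$, depending only on $f$, such that every $\kappa$-efficient plan, finite or infinite, satisfies*

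$$\sum_{i<k\le j}|x^k-x^{k-1}|\le\frac{C_f}\kappa\,\operatorname{diam}\{x^i,\dots,x^j\}\qquad\text{for all dates }i<j .$$

*Proof* Assume that the diameter $R$ is positive. Let $B$ be the ball of center $x^i$ and radius $R$, and set $g=\phi\circ f_B$. The set $F$ cuts $\mathbb R$ into at most $2N+1$ points and open intervals, which we call *layers*. A *window* is an interval of dates between $i$ and $j$, and its length is the length of the plan over it.

Let $\mathcal L_m$ be the largest length of a window on which the values $f(x^k)$ meet at most $m$ layers, with $\mathcal L_0=0$. It suffices to prove

$$\mathcal L_m\le(N+1)\mathcal L_{m-1}+7NL/\kappa.\tag{10}$$

Let $I$ be such a window and $r=\min_{k\in I}f(x^k)$. Call $k\in I$ *low* if $f(x^k)$ is in the layer of $r$. As in Ekeland's principle, associate with a low date $k$ a minimizer $k'$ of $h\mapsto g(x^h)+\kappa|t_h-t_k|$ on $I$. Then $k'$ is low, $|t_{k'}-t_k|\le L/\kappa$, and

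$$g(x^h)\ge g(x^{k'})-\kappa|t_h-t_{k'}|\qquad(h\in I).\tag{11}$$

Lemma 1 provides a 1-Lipschitz curve $\gamma_k$ on $[0,g(x^{k'})-\phi(r)]$ that starts at $x^{k'}$ and satisfies $g(\gamma_k(t))\le g(x^{k'})-t$. It ends in a component of $[f_B\le r]$, which we call the *color* of $k$.

We claim that low dates $k<l$ of the same color satisfy $t_l-t_k\le5L/\kappa$. Otherwise $d:=\kappa(t_{l'}-t_{k'})>3L$. Follow $\gamma_k$, move inside $[f_B\le r]$ to the end of $\gamma_l$, wait, and follow $\gamma_l$ backwards. This gives a 1-Lipschitz curve $\Gamma:[0,d]\to B$ from $x^{k'}$ to $x^{l'}$ with

$$g(\Gamma(t))\le\max\{g(x^{k'})-t,\ \phi(r),\ g(x^{l'})-(d-t)\}.$$

By (11) for $k'$ and $l'$, the points $y^h=\Gamma(\kappa(t_h-t_{k'}))$ satisfy $g(y^h)\le g(x^h)$ for $k'\le h\le l'$. They form a shortcut, and the claim follows.

The low dates are thus covered by at most $N$ subwindows, each of length at most $5L/\kappa$. The rest of $I$ consists of at most $N+1$ windows, each meeting at most $m-1$ layers. At most $2N$ steps lie in none of these windows, and each has length at most $2R\le L$. This proves (10). □

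Only shortcuts that rejoin the plan were used. Theorem 3 therefore also covers finite horizon problems with a prescribed final state. It has the following counterpart in continuous time.

**Corollary 1** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and definable. Let $\Phi(t,r,v)\ge0$ be continuous, nondecreasing in $r$ and strictly increasing in $v$. Suppose that $x$ minimizes $\int_a^b\Phi(t,f(x),|\dot x|)\,dt$ among absolutely continuous curves with the same end points, and that the minimum is finite. Then the length of $x$ is at most $C_f\operatorname{diam}x([a,b])$.*

*Proof* Repeat the previous proof with real dates, compact intervals as windows, and arc length in place of $t_k$. The competitor $y$ satisfies $f(y)\le f(x)$ and $|\dot y|\le\kappa|\dot x|$ on an interval where $x$ is not constant, so it strictly lowers the integral. In the last step, exhaust the remaining intervals by compact ones. Finally let $\kappa\to1$. □

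In particular, when the objective is continuous and definable, bounded optimal trajectories of the discounted control problem of [13] have finite length, whatever the discount rate.

**Remark 2** Lemma 3 holds uniformly when $f$ ranges over a definable family, with the same proof. For semialgebraic $f$, the constant $C_f$ therefore depends only on $n$ and on the number and degrees of the polynomials that describe the graph.

### 3.4 Replanning

From now on $\lambda_k=1$ and the weights are summable. Set $T_k=\sum_{j\ge k}w_j$ and $T=T_1$. A plan $(x^k)$ is a *replanning sequence* if, for each $k$, there is an optimal plan $y$ with $y^0=x^k$ and $y^1=x^{k+1}$. Thus the agent applies the same weights afresh at each date and makes only the first move.

**Theorem 4 (Replanning)** *Let the weights be summable.*

*(i) Suppose that $(\beta_k)$ is nonincreasing. Under $(\mathcal H_1)$–$(\mathcal H_3)$, every bounded replanning sequence has finite length and converges to a critical point.*

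*(ii) Suppose that $\beta_1<\inf_{k\ge2}\beta_k$. There are a semialgebraic function $f:\mathbb R^5\to\mathbb R\cup\{+\infty\}$ satisfying $(\mathcal H_1)$–$(\mathcal H_3)$ and a point $x^0$ such that every replanning sequence from $x^0$ is bounded and does not converge.*

Case (ii) includes all the quasi-hyperbolic weights $1,\mu\delta,\mu\delta^2,\dots$ with $\mu,\delta\in(0,1)$ [17]. It also includes $w_k=k^{-\alpha}$ with $\alpha>1$.

*Proof of (i)* As is customary in predictive control [11], we use the shifted plan as a competitor. Assume first that $f\ge0$. Let $Tv_k$ be the minimum of (1) over plans starting at $x^k$. The plan that moves once to $u$ and stays there gives

$$v_k\le f(u)+\frac1{2T}|u-x^k|^2\qquad(u\in\mathbb R^n).\tag{12}$$

In particular $v_k\le f(x^k)$.

Let $y$ be the plan chosen at $x^k$, and set

$$c_j=f(y^j)+\tfrac12|y^j-y^{j-1}|^2,\qquad e_j=T_j^{-1}\sum_{l\ge j}w_lc_l .$$

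Comparison with stopping at $y^j$ gives $e_{j+1}\le c_j$. Since $e_j$ is a convex combination of $c_j$ and $e_{j+1}$, the sequence $(e_j)$ is nonincreasing.

By assumption, we can write $1/\beta_{j-1}=\sum_{m=2}^j\alpha_m$ with $\alpha_m\ge0$. The cost of the shifted plan $(y^1,y^2,\dots)$ is then

$$\sum_{j\ge2}w_{j-1}c_j=\sum_{m\ge2}\alpha_mT_me_m\le e_2\sum_{m\ge2}\alpha_mT_m=Te_2 .$$

So $v_{k+1}\le e_2$. Since $Tv_k=c_1+(T-1)e_2$, we obtain

$$T(v_k-v_{k+1})\ge\tfrac12|x^{k+1}-x^k|^2+f(x^{k+1})-v_{k+1}.\tag{13}$$

Hence $v_k$ is nonincreasing and has the same limit as $f(x^k)$. Subtract a constant from $f$ so that this limit is $0$.

Apply Lemma 2 with $\theta\ge1/2$. For large $k$ and $s\in[0,1]$, the choice $u=\gamma_k(sz_k)$ in (12) and the convexity of $\psi$ give

$$f(x^k)-v_k\ge sf(x^k)-s^2z_k^2/(2T).$$

Take for $s$ a small fixed multiple of $f(x^k)^{2\theta-1}$. This yields $f(x^k)-v_k\ge c\,f(x^k)^{2\theta}\ge c\,v_k^{2\theta}$ for some $c>0$. By (13), $d_k:=v_k-v_{k+1}\ge(c/T)\,v_{k+1}^{2\theta}$ for large $k$.

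If $v_{k+1}\ge v_k/2>0$, then

$$\sqrt{d_k}\le c'd_kv_k^{-\theta}\le c''\big(v_k^{1-\theta}-v_{k+1}^{1-\theta}\big).$$

Otherwise $\sqrt{d_k}\le4(\sqrt{v_k}-\sqrt{v_{k+1}})$. So $\sum\sqrt{d_k}<\infty$, and the length is finite by (13). Passing to the limit in (12) shows that $x^\infty$ minimizes $f+\frac1{2T}|\cdot-x^\infty|^2$, so it is critical. □

For (ii) we first build two value functions with infinitely many interlaced bumps. For $i=1,2$, consider the closed cone

$$D_i=\mathbb R^2\setminus\{(a,b):ib<a<(i+1)b\}.$$

For a sequence $p^j=(a_j,b_j)$, $j\ge1$, set

$$\mathcal Q(p)=\sum_{j\ge2}w_j\big[\tfrac32b_j^2+\tfrac12|p^j-p^{j-1}|^2\big].$$

Let $H_i(a,b)$ be the infimum of $\mathcal Q(p)$ over sequences with $p^1=(a,b)$ and $p^j\in D_i$ for $j\ge2$.

**Lemma 4** *There are $c_0>0$, numbers $\pi_j$ with $\pi_1=1$ and $\pi_{j+1}/\pi_j\in[\frac15,\frac14]$, and functions $\rho_1,\rho_2\ge0$ such that*

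$$H_i(\sigma r,\sigma)=\sigma^2(c_0+\rho_i(r))\qquad(\sigma\ge0,\ r\in\mathbb R).$$

*The function $\sqrt{\rho_i}$ is Lipschitz and vanishes outside $\bigcup_{j\ge2}\big(i\pi_j,(i+1)\pi_j\big)$. For $j\ge2$,*

$$\rho_i(r)\ge\frac{w_j\pi_j^2}{320\,j}\qquad\text{if }\ (i+\tfrac14)\pi_j\le r\le(i+\tfrac34)\pi_j.\tag{14}$$

*Proof* By the contraction principle in the supremum norm, the system

$$q_j=\frac1{4+\beta_j(1-q_{j+1})},\qquad j\ge2,$$

has a solution with values in $[\frac15,\frac14]$. Set $\pi_1=1$ and $\pi_j=q_2\cdots q_j$. Then

$$3\pi_j+(\pi_j-\pi_{j-1})+\beta_j(\pi_j-\pi_{j+1})=0\qquad(j\ge2).$$

Let $c_0$ be the value of $\mathcal Q$ on the sequence $(r,\pi_j)$; it does not depend on $r$.

Write a sequence of finite cost starting at $(r,1)$ as $p^j=(r,\pi_j)+e^j$, with $e^1=0$. By the equation above and summation by parts, the cross terms in $\mathcal Q(p)$ up to date $N$ add up to $w_{N+1}(\pi_{N+1}-\pi_N)(b_N-\pi_N)$. This tends to zero because $w_Nb_N^2\to0$. Hence $\mathcal Q(p)=c_0+\mathcal Q(e)$.

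Define $\rho_i(r)$ as the infimum of $\mathcal Q(e)$ over the admissible sequences $p$. The formula for $H_i$ follows by homogeneity. For fixed $(p^j)_{j\ge2}$, the variable $r$ enters $\mathcal Q(e)$ only through the term $\frac{w_2}2(a_2-r)^2$. So $\sqrt{\rho_i}$ is an infimum of 1-Lipschitz functions. If $(r,\pi_j)\in D_i$ for all $j\ge2$, then $e=0$ is admissible and $\rho_i(r)=0$.

Finally, for $r$ as in (14), we have $|e^j|\ge d((r,\pi_j),D_i)\ge\pi_j/(4\sqrt{10})$. The Cauchy–Schwarz inequality gives $\mathcal Q(e)\ge w_j|e^j|^2/(2j)$, and (14) follows. □

*Proof of Theorem 4 (ii)* We arrange that the agent always intends to make a large move tomorrow and never makes it. This is the procrastination mechanism of O'Donoghue and Rabin [20]. Her preparations for that move will not converge.

*Step 1: the function.* Let

$$P(r,\sigma)=\big(\sigma r,\ \sigma,\ (1-\sigma)r,\ 1-\sigma\big),\qquad X=P([0,1]^2)\subset D_1\times D_2 .$$

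For $u\in X$ we have $r=u_1+u_3$ and $\sigma=u_2$. Choose an integer $M$ with $4^{M-2}\beta_1>1$, so that $M\ge3$. Choose $\nu$ with $1-\inf_{k\ge2}\beta_k<\nu<1-\beta_1$. For a large $h>0$, define

$$
\begin{aligned}
f(u,0)&=r^M+2c_0\,\sigma(1-\sigma)&&\text{if }u=P(r,\sigma)\in X,\\
f(u,h)&=\tfrac32(u_2^2+u_4^2)-\nu h^2/2&&\text{if }u\in D_1\times D_2,
\end{aligned}
$$

and $f=+\infty$ elsewhere. This function is semialgebraic, bounded below and continuous on its closed domain. By [6] it satisfies $(\mathcal H_3)$.

*Step 2: the optimal plans.* If $\nu h^2>3$, then $f(u,h)<f(u,0)$ on $X$. An optimal plan that has reached height $h$ therefore stays there, since lifting its later points would improve it.

Consider a plan that starts at height $0$ and moves for good to height $h$ at date $m$. Its cost is $A_m$ plus a nonnegative remainder, where

$$A_m=\tfrac{h^2}2(w_m-\nu T_m),\qquad A_\infty=0 .$$

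The difference $A_m-A_{m+1}=\frac{h^2}2w_m(1-\beta_m-\nu)$ is positive for $m=1$ and negative for $m\ge2$. So $A_m-A_2\ge\varepsilon h^2$ for all $m\ne2$, with $\varepsilon>0$ independent of $h$. The plan with $m=2$ that keeps $u$ fixed has remainder at most $1+c_0+\frac32T$. For large $h$, every optimal plan from height $0$ thus has $m=2$.

A replanning sequence from height $0$ therefore has the form $(u^k,0)$ with $u^k=P(r_k,\sigma_k)$, and it is bounded. Minimizing over the dates $j\ge2$ and using Lemma 4, we find

$$u^{k+1}\in\operatorname*{argmin}_{u\in X}\big\{W(u)+\tfrac12|u-u^k|^2\big\},\qquad W=r^M+\sigma^2\rho_1(r)+(1-\sigma)^2\rho_2(r).\tag{15}$$

The function $W$ is continuous and nonnegative, and $\rho_1\rho_2=0$. Both $\rho_i$ vanish on the intervals $[3\pi_j,4\pi_j]$, $j\ge2$.

*Step 3: $r_k\to0$.* By (15), $W(u^k)$ is nonincreasing, and each cluster point $\bar u=P(\bar r,\bar\sigma)$ minimizes $W+\frac12|\cdot-\bar u|^2$ on $X$. So $W$ cannot decrease at first order from $\bar u$.

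If $\bar\sigma^2\rho_1(\bar r)>0$, then $\rho_2(\bar r)=0$, and lowering $\sigma$ gives such a decrease. Hence $\bar\sigma^2\rho_1(\bar r)=0$, and likewise $(1-\bar\sigma)^2\rho_2(\bar r)=0$. If $\bar r>0$, the Lipschitz continuity of $\sqrt{\rho_i}$ gives

$$W(P(\bar r-t,\bar\sigma))=(\bar r-t)^M+O(t^2),$$

which is again a first order decrease. So $\bar r=0$.

*Step 4: $\sigma_k$ oscillates.* Set $\eta_j=(4\pi_j)^M$. Choose $j_0\ge2$ such that $2\sqrt{\eta_j}\le\pi_j/5$ for all $j\ge j_0$, and start from any point with $r_0=4\pi_{j_0}$.

Suppose that $r_k\in[3\pi_j,4\pi_j]$ for some $j\ge j_0$. For all $l\ge k$ we then have $W(u^l)\le\eta_j$, and by (15),

$$|r_{l+1}-r_l|\le\sqrt2\,|u^{l+1}-u^l|\le2\sqrt{\eta_j}\le\pi_j/5 .$$

Since $r_l\to0$, the sequence $(r_l)$ later visits both intervals in (14), as well as $[3\pi_{j+1},4\pi_{j+1}]$. By induction this happens for every $j\ge j_0$.

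At the visit for $i=1$ we have $\sigma_l^2\le\varepsilon_j$, and at the visit for $i=2$ we have $(1-\sigma_l)^2\le\varepsilon_j$, where

$$\varepsilon_j=\frac{320\,j\,\eta_j}{w_j\pi_j^2}\le320\cdot4^M\,j\,\big(4^{M-2}\beta_1\big)^{1-j}\longrightarrow0 .$$

Here we used $w_j\ge\beta_1^{j-1}$ and $\pi_j\le4^{1-j}$. Thus $\liminf\sigma_k=0$ and $\limsup\sigma_k=1$. □

**Remark 3** In this example every bounded optimal plan converges, by Theorem 1. The failure is caused by the revisions alone. Theorem 4 does not classify the weights that satisfy neither of its two conditions.

**Remark 4** Lemma 4 also holds for geometric weights. Take $f(a,b)=\frac32b^2+i_{D_1}(a,b)$. Optimal plans are then proximal sequences of $f+H_1$. The set $\{r\in[0,1]:H_1(r,1)=c_0\}$ has infinitely many components, so $f+H_1$ is neither subanalytic nor definable in an o-minimal structure. Even for geometric weights and semialgebraic $f$, Theorem 1 thus cannot be obtained by applying [1] to a tame value function.
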